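# A Coverage Law for the Worst-Node Performance of Optimized Diffusion LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diffusion LMS is known to match a fusion center when the network is fixed and the step-sizes tend to zero. We ask what it can achieve on an arbitrary connected undirected network when it must also learn within a prescribed time $\tau$. The worst-node mean-square deviation (MSD) is minimized jointly over the step-sizes and the three non-negative weighting matrices of the general diffusion filter. We assume independent data, bounded fourth moments, and $\tau$ above a threshold that does not depend on the network. For white regressors of size $M$, we show that the minimum lies between $(1-\epsilon)M/(4\tau\Phi(c_1\tau\ln\tau))$ and $(1+\epsilon)M/(4\tau\Phi(c_2\tau/\ln^4\tau))$. Here $\Phi(n)$ is the largest total signal-to-noise ratio that every node can place within two hops of a connected set of at most $n$ nodes containing it. For colored regressors, the lower bound is divided by the eigenvalue spread. The upper bound is attained by a design computable in polynomial time. It follows that a learning time of order $N\ln^4N$ suffices for centralized performance on every $N$-node network with white regressors. It also follows that all bounded-degree networks of a given size, with equal signal-to-noise ratios, have the same optimal performance up to logarithmic factors.**

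***Index Terms*—Adaptive networks, combination weights, connected domination, diffusion LMS, non-reversible Markov chains, performance limits.**

## I. Introduction

Consider $N$ nodes that estimate a common vector from streaming data by exchanging estimates with their neighbors. Their accuracy depends on the weights that they assign to one another and on their step-sizes. A fusion center with access to all the data reduces the error of a single node by a factor of $N$, at equal learning speed and equal noise levels. We would like to know how much of this gain a given network can obtain with the best weights, and how to find such weights.

Cattivelli and Sayed [1], extending [2], introduced a diffusion LMS filter with three weighting matrices. It contains the adapt-then-combine (ATC) and combine-then-adapt (CTA) algorithms as special cases. They posed the problem of optimizing the three matrices, observed that it is not convex, and treated it numerically. They also reported that imposing symmetry, which can restore convexity, degrades performance.

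The problem was later solved in the limit of vanishing step-sizes on a fixed network, where suitable weights match the optimized centralized filter on every connected topology [3]–[5]. This limit does not reveal how slowly a large network must learn for the conclusion to apply. Finer descriptions are available for a *given* matrix, including an effective number of neighbors [6], bounds involving the full spectrum [7], and expansions of the stationary law [8]. The results of [7] cover far more general costs than ours. On a ring, their network term in the strongly convex case becomes negligible after order $N^2$ iterations. In related problems, hitting times describe noisy consensus [9], and asymmetric weights [10] and lifted Markov chains [11], [12] are known to accelerate convergence. We are not aware of a characterization of the *optimized* performance of diffusion LMS on a general network at a prescribed speed.

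This work gives such a characterization for the MSD of the worst node. Informally, an optimized network with learning time $\tau$ performs like a fusion center that serves the sensors within two hops of a single walk of length about $\tau$. The walk is the best one available from the least favorable starting node. For white regressors the leading constant is sharp, and the length of the walk is determined up to logarithmic factors in $\tau$. These factors do not depend on the size of the network, its degrees, or its noise profile.

Thus the governing quantity is neither a spectral gap nor the number of nodes within $\tau$ hops. In particular, a line performs nearly as well as a bounded-degree expander. This requires both combination steps of the general filter: on a long line, every ATC or CTA design is polynomially worse at its worst node.

Section II states the problem and the main theorem. Section III constructs the weights and Section IV analyzes them. Section V proves the lower bound. Section VI draws consequences for centralized performance, the network-average MSD, and tracking.

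## II. Problem Formulation

### A. Modeling Assumptions

The network is a connected undirected graph with node set $\mathcal V=\{1,\dots,N\}$. The neighborhood $\mathcal N_k$ includes $k$. Node $l$ observes a $1\times M$ regressor $\boldsymbol u_{l,i}$ and the scalar

$$\boldsymbol d_l(i)=\boldsymbol u_{l,i}w^o+\boldsymbol v_l(i).\tag{1}$$

*Assumption 1:* All regressors and noise samples are mutually independent, and their distributions do not depend on $i$. The noise $\boldsymbol v_l(i)$ has zero mean and variance $\sigma_l^2>0$. With $R_l=\mathrm E\,\boldsymbol u_{l,i}^*\boldsymbol u_{l,i}$, there are positive numbers $\lambda_l,\kappa,\beta$ such that

$$\lambda_lI\le R_l\le\kappa\lambda_lI,\qquad \mathrm E(\boldsymbol u_{l,i}^*\boldsymbol u_{l,i}-R_l)^2\le\beta\lambda_l^2I.\tag{2}$$

White regressors correspond to $\kappa=1$. Zero-mean Gaussian regressors allow $\beta=(M+1)\kappa^2$. The signal-to-noise ratio (SNR) of node $l$ is $\gamma_l=\lambda_l/\sigma_l^2$, and we write $\gamma(U)=\sum_{l\in U}\gamma_l$. The SNRs may vary arbitrarily across nodes. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

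### B. The Design Problem

The general filter of [1, eq. (28)], started from $\boldsymbol w_{k,-1}=0$, is

$$\begin{cases}\boldsymbol\phi_{k,i-1}=\sum_l p_{1,l,k}\boldsymbol w_{l,i-1}\\ \boldsymbol\psi_{k,i}=\boldsymbol\phi_{k,i-1}+\mu_k\sum_l s_{l,k}\boldsymbol u_{l,i}^*[\boldsymbol d_l(i)-\boldsymbol u_{l,i}\boldsymbol\phi_{k,i-1}]\\ \boldsymbol w_{k,i}=\sum_l p_{2,l,k}\boldsymbol\psi_{l,i}.\end{cases}\tag{3}$$

ATC corresponds to $P_1=I$ and CTA to $P_2=I$. A design $(P_1,S,P_2,\{\mu_k\})$ is *admissible* if the following conditions hold. The three matrices are non-negative, have unit column sums, and vanish at $(l,k)$ when $l\notin\mathcal N_k$. The step-sizes satisfy $\mu_k\ge0$ and

$$\|B_k\|\le1,\qquad B_k\triangleq I-\mu_k\sum_ls_{l,k}R_l.\tag{4}$$

This is the closure of the mean-stability range in [1, eq. (37)].

Let $\tilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$. The mean error is linear in $w^o$, say $\mathrm E\tilde{\boldsymbol w}_{k,t-1}=F_t(k)w^o$. Define

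$$\mathrm{MSD}_k=\limsup_{i\to\infty}\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2,\qquad \tau_k=\frac1M\sum_{t\ge0}\|F_t(k)\|_F^2.\tag{5}$$

The *learning time* $\tau_k\ge1$ is the normalized area under the squared-bias curve. For stand-alone LMS with $R=\lambda I$, it is approximately $1/(2\mu\lambda)$. It is also the coefficient of the lag error in tracking (Section VI-D). We study

$$\mathrm{MSD}^\star(\tau)=\inf\Big\{\max_k\mathrm{MSD}_k:\ \text{admissible designs with }\max_k\tau_k\le\tau\Big\}.\tag{6}$$

Compared with [1, Sec. V-A], we optimize the step-sizes as well, and we require every node to be accurate. Two cases are treated together. We set $r=2$ when measurements may be shared, and $r=1$ when (6) is restricted to $S=I$.

### C. Main Result

For $Q\subseteq\mathcal V$, let $Q^+$ be the set of nodes within $r$ hops of $Q$. For $n\ge1$, define the *coverage profile*

$$\Phi_k(n)=\max\{\gamma(Q^+):\ Q\text{ connected},\ k\in Q,\ |Q|\le n\},\qquad\Phi(n)=\min_k\Phi_k(n).\tag{7}$$

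A connected set of $n$ nodes can be toured in fewer than $2n$ steps, which gives the interpretation in terms of walks.

*Theorem 1:* Let Assumption 1 hold and let $0<\epsilon\le1/2$. There are positive constants $c_1(\epsilon)$, $c_2(\epsilon,\kappa)$ and $\tau_0(\epsilon,\kappa,\beta,M)$ such that, for every connected network, every SNR profile and every $\tau\ge\tau_0$,

$$\boxed{\frac{(1-\epsilon)M}{4\kappa\tau\,\Phi(c_1\tau\ln\tau)}\ \le\ \mathrm{MSD}^\star(\tau)\ \le\ \frac{(1+\epsilon)M}{4\tau\,\Phi(c_2\tau/\ln^4\tau)}.}\tag{8}$$

A design that meets the upper bound can be computed in polynomial time.

The upper bound is proved in Section IV and the lower bound in Section V. Because $\Phi$ can have large jumps, the two sides need not be close at each individual $\tau$. In general they locate the optimal curve up to a polylogarithmic rescaling of $\tau$.

For white regressors, the global LMS filter with data weights proportional to $\sigma_l^{-2}$ attains, to first order,

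$$\mathrm{MSD}^{\rm cen}(\tau)\triangleq\frac{M}{4\tau\gamma(\mathcal V)}.\tag{9}$$

By (8), no admissible design improves on this asymptotically, even on a complete graph.

## III. Choice of Weights and Step-Sizes

### A. Random-Walk Representation

Give each node $k$ two states: $\mathsf x_k$, associated with $\boldsymbol w_k$, and $\mathsf y_k$, associated with $\boldsymbol\psi_k$. A walker moves from $\mathsf x_j$ to $\mathsf y_m$ with probability $p_{2,m,j}$, and from $\mathsf y_m$ to $\mathsf x_j$ with probability $p_{1,j,m}$. It traces an estimate backward in time.

Let $X_0,Y_0,X_1,Y_1,\dots$ be the nodes that it visits, and let $\mathbb E_k,\mathbb P_k$ refer to the start $X_0=k$. Put $Z_0=I$, $Z_t=B_{Y_0}\cdots B_{Y_{t-1}}$, and

$$G_t(k,m)=\mathbb E_k[Z_t;\,Y_t=m],\qquad H_t(k,l)=\sum_m\mu_ms_{l,m}G_t(k,m),$$

$$V_k=\sum_{t\ge0}\sum_l\sigma_l^2\,\mathrm{Tr}[H_t(k,l)R_lH_t(k,l)^*].\tag{10}$$

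*Lemma 1:* For every admissible design, $\mathrm{MSD}_k\ge V_k$ and

$$F_t(k)=\mathbb E_kZ_t,\qquad F_t(k)-F_{t+1}(k)=\sum_lH_t(k,l)R_l.\tag{11}$$

*Proof:* Let $\tilde{\boldsymbol\phi}_{m,i}=w^o-\boldsymbol\phi_{m,i}$ and $\boldsymbol U_{l,i}=\boldsymbol u_{l,i}^*\boldsymbol u_{l,i}-R_l$. From (1) and (3),

$$\tilde{\boldsymbol w}_{k,i}=\sum_mp_{2,m,k}\Big[B_m\tilde{\boldsymbol\phi}_{m,i-1}-\mu_m\sum_ls_{l,m}\big(\boldsymbol u_{l,i}^*\boldsymbol v_l(i)+\boldsymbol U_{l,i}\tilde{\boldsymbol\phi}_{m,i-1}\big)\Big].$$

Iterating gives

$$\begin{aligned}\tilde{\boldsymbol w}_{k,i}={}&(\mathbb E_kZ_{i+1})w^o-\sum_{t=0}^i\sum_lH_t(k,l)\boldsymbol u_{l,i-t}^*\boldsymbol v_l(i-t)\\&-\sum_{t=0}^i\sum_l\Big[\sum_m\mu_ms_{l,m}G_t(k,m)\boldsymbol U_{l,i-t}\tilde{\boldsymbol\phi}_{m,i-t-1}\Big].\end{aligned}\tag{12}$$

The summands indexed by $(t,l)$ are square integrable by induction and have zero mean given the past. Summands with different times are therefore orthogonal. At a common time, those with different $l$ are conditionally independent. The two summands with the same $(t,l)$ are orthogonal because the noise sample is independent of the other factors. Hence $\mathrm{MSD}_k\ge V_k$.

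Taking the mean of (12) gives the first identity in (11). The second follows from $Z_t-Z_{t+1}=Z_t(I-B_{Y_t})$. □

One may think of the walker as being absorbed by a measurement, with probability proportional to the local step-size. The filter is fast if absorption occurs early. It is accurate if absorption is spread over many pairs $(t,l)$.

We will spread the walker in space with directed cycles, using the two states of a node as the two directions of a lifted chain [11], [12]. We will spread it in time with delays at all scales. Step-sizes are made inversely proportional to the invariant measure, so that the delays do not distort the weighting of the data. The role of the product of these two quantities is known from small step-size theory [5].

### B. Decomposition of a Cluster

Let $Q$ be connected with $|Q|\le n$, where $n$ is an integer. Put $\Gamma=\gamma(Q^+)$ and $L=\lceil\log_24n\rceil\ge2$. Fix a spanning tree of $Q$ with root $k_0$.

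Nodes at distance exactly one from $Q$ are called *helpers*. Each helper $m$ selects a neighbor $\hat m\in Q$. For $m\in Q$ we set $\hat m=m$. Helpers and nodes of $Q$ are called *active*.

Partition $Q^+$ into sets $D_m\subseteq\mathcal N_m$, one for each active node, with $m\in D_m$. When $r=1$ we have $D_m=\{m\}$. When $r=2$, each node at distance two from $Q$ is assigned to an adjacent helper. Let $\Gamma_m=\gamma(D_m)$, and give each $j\in Q$ the weight

$$\omega_j=1+\frac n\Gamma\sum_{m:\hat m=j}\Gamma_m,\qquad\text{so that}\quad\sum_j\omega_j\le2n.$$

We use two classical decompositions of the tree.

*1) Centroids:* Every weighted tree has a node whose removal leaves components of at most half the total weight. Remove such a node and repeat on each component. Call the subtrees encountered *pieces*, and let $W_c\ge\omega_c$ be the weight of the piece from which $c$ is removed. Each node belongs to at most $L$ pieces.

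Let $c(j,j')$ be the node removed from the smallest piece containing both $j$ and $j'$. It lies on the tree path between them. Summing over pieces gives, for every $j\in Q$,

$$\sum_cW_c\le2nL,\qquad\sum_{j'\in Q}\frac{\omega_{j'}}{W_{c(j,j')}}\le L.\tag{13}$$

*2) Heavy paths [14]:* Join each non-leaf node to a child with the largest number of descendants. This partitions $Q$ into downward paths. The remaining tree edges are called *light*. The route from any node to $k_0$ contains at most $\log_2n$ light edges.

### C. The Design

Fix $0<\eta\le1/20$, write $\mathsf o=\mathsf x_{k_0}$, and set

$$\Pi=\frac{6nL}\eta,\qquad\chi=\frac{(1+10\eta)\Pi}{2\tau}.\tag{14}$$

We build a flow $f$ on the states, with inflow equal to outflow at each state $a$. This common value is denoted by $\pi(a)$, and $\pi_m=\pi(\mathsf y_m)$.

---

**Cluster Design**

1. *Cycles.* For each heavy path $j_1,\dots,j_h$, listed from the top, send one unit of flow around the following cycle. Descend along $\mathsf x_{j_1}\to\mathsf y_{j_2}\to\mathsf x_{j_3}\to\cdots$, move to the other state of $j_h$, ascend through the unused states, and close with $\mathsf y_{j_1}\to\mathsf x_{j_1}$.
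2. *Bridges.* For each light edge with parent $j$ and child $m$, send one unit each way between $\mathsf x_j$ and $\mathsf y_m$.
3. *Delays.* For each arc of the form $\mathsf x_j\to\mathsf y_m$ in Step 1, add $W_j+W_m$ units each way between its endpoints.
4. *Helpers.* For each helper $m$, send $n\Gamma_m/\Gamma$ units each way between $\mathsf x_{\hat m}$ and $\mathsf y_m$.
5. *Root.* Increase the two-way flow of Step 3 at $\mathsf o$ until $\pi(\mathsf o)=\Pi$.
6. *Coefficients.* For $j\in Q$ and active $m$, set

$$p_{2,m,j}=\frac{f(\mathsf x_j,\mathsf y_m)}{\pi(\mathsf x_j)},\qquad p_{1,j,m}=\frac{f(\mathsf y_m,\mathsf x_j)}{\pi_m},\qquad\mu_ms_{l,m}=\frac{\chi}{\Gamma\pi_m\sigma_l^2}\quad(l\in D_m).\tag{15}$$

All other entries of these columns are zero.

---

The condition $\sum_ls_{l,m}=1$ determines $\mu_m$ and $s_{l,m}$ separately. By (13), Steps 1–4 use a total flow of at most $2n+2n+8nL+2n\le12nL$, half of which leaves $\mathsf x$-states. Thus Step 5 is possible, and

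$$\sum_{j\in Q\setminus\{k_0\}}\pi(\mathsf x_j)\le6nL=\eta\Pi.\tag{16}$$

Both states of each $c\in Q$ have $\pi\ge W_c$, and every active node has $\pi_m\ge n\Gamma_m/\Gamma$.

To design the whole network, suppose that each node $k$ is given a connected set $Q_k\ni k$ with $|Q_k|\le n$. Select a maximal subfamily whose sets $Q_k^+$ are pairwise disjoint, and apply the cluster design to each member. Let $\bar Q$ be the union of the selected sets. By maximality, every node is within $n-1+2r\le n+3$ hops of $\bar Q$.

The remaining coefficients are as follows. A helper $m$ sets $\boldsymbol w_{m,i}=\boldsymbol\psi_{\hat m,i}$. An inactive node $k$ uses $\mu_k=0$ and $s_{k,k}=p_{2,k,k}=1$, and takes $\boldsymbol\phi_{k,i-1}$ to be the estimate of a neighbor closer to $\bar Q$.

A walker starting outside $\bar Q$ therefore moves deterministically, with $Z_t=I$, until it reaches a state of a node in $\bar Q$. On the way it visits at most $n+3$ $\mathsf x$-states, and afterwards it remains in one cluster. When $r=1$, the design has $S=I$.

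### D. Structure

Within a cluster, the walker is an irreducible chain on the states of $Q$ and the $\mathsf y$-states of the helpers. Its invariant measure is $\pi$.

*Lemma 2:* Start the walker at either state of a node $j\in Q$.

(a) For each state $a$ of the cluster, the expected number of visits to $a$ before the first visit to $\mathsf o$ is at most $2L\pi(a)$.

(b) For each active $m$, the probability of being at $\mathsf y_m$ at any prescribed step is at most $2\pi_m/W_{c(j,\hat m)}$.

*Proof:* See Appendix I. □

## IV. Performance Analysis

*Theorem 2:* Let Assumption 1 hold, let $0<\eta\le1/20$, and suppose that

$$\tau\ge\max\{576\,\kappa nL^4/\eta^4,\ \beta M/\eta\}.\tag{17}$$

Then the design of Section III-C is admissible, and

$$\max_k\tau_k\le\tau,\qquad\max_k\mathrm{MSD}_k\le\frac{(1+20\eta)M}{4\tau\min_k\gamma(Q_k^+)}.$$

The proof occupies Sections IV-A to IV-D. Fix a node $k$ and the cluster that its walker enters. From (14) and (17),

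$$\chi\le\frac{6nL}{\eta\tau},\qquad\frac{\kappa\chi}n\le\eta,\qquad2L\chi\le\eta,\qquad13nL^2\le\eta\tau.\tag{18}$$

For active $m$, let $\zeta_m=\chi\Gamma_m/(\Gamma\pi_m)\le\chi/n$. Then $\sum_m\pi_m\zeta_m=\chi$, and (2) and (15) give

$$\zeta_mI\le I-B_m\le\kappa\zeta_mI\le\eta I.\tag{19}$$

In particular, the design is admissible.

### A. Learning Time

Mark each visit to $\mathsf y_m$ independently with probability $\zeta_m$. Let $\xi$ be the number of visits to $\mathsf x$-states before the first mark. By (11) and (19), $\|F_t(k)\|\le\mathbb P_k(\xi>t)$. With $\xi'$ an independent copy of $\xi$, it follows that

$$\tau_k\le\sum_{t\ge0}\mathbb P_k(\xi>t)^2=\mathbb E\min(\xi,\xi').$$

Let $\nu$ be the probability that an excursion from $\mathsf o$ contains a mark. An excursion visits a state $a$ on average $\pi(a)/\Pi$ times, so it contains $\chi/\Pi$ marks on average.

After any mark, the walker moves to an $\mathsf x$-state of $Q$. By Lemma 2(a), the probability of a further mark before reaching $\mathsf o$ is at most $2L\chi\le\eta$. Decomposing according to the last mark of the excursion yields

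$$(1-\eta)\chi/\Pi\le\nu\le\chi/\Pi\le\eta.$$

Write $\xi=\xi_0+\xi_1$, where $\xi_0$ counts the visits to $\mathsf o$. Since $\mathbb P(\xi_0>s)\le(1-\nu)^s$, we have

$$\mathbb E\xi_0\le\frac1\nu,\qquad\mathbb E\min(\xi_0,\xi_0')\le\frac1{\nu(2-\nu)}.$$

By Lemma 2(a) and (16), the expected number of visits to $\mathsf x$-states before first reaching $\mathsf o$ is at most $n+3+12nL^2\le\eta\tau$. Each subsequent excursion contributes at most $\eta$ to $\xi_1$ on average. Hence $\mathbb E\xi_1\le\eta\tau+\eta/\nu$.

Using $\min(\xi,\xi')\le\min(\xi_0,\xi_0')+\xi_1+\xi_1'$, we obtain

$$\tau_k\le\frac{1+5\eta}{2\nu}+2\eta\tau\le\tau\left[\frac{1+5\eta}{(1-\eta)(1+10\eta)}+2\eta\right]\le\tau.$$

### B. Variance at the Root

We use an energy relation weighted by $\pi$. It requires neither reversibility nor commuting covariance matrices. Let

$$A_t(j)=\mathbb E_{k_0}[Z_t;\,X_t=j],\qquad\mathcal E_t=\sum_{j\in Q}\frac{\|A_t(j)\|_F^2}{\pi(\mathsf x_j)},$$

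so that $\mathcal E_0=M/\Pi$. Abbreviating $G_t(m)=G_t(k_0,m)$, we have

$$G_t(m)=\sum_jp_{2,m,j}A_t(j),\qquad A_{t+1}(j)=\sum_mp_{1,j,m}G_t(m)B_m.$$

The Cauchy–Schwarz inequality and the invariance of $\pi$ give

$$\sum_m\frac{\|G_t(m)\|_F^2}{\pi_m}\le\mathcal E_t,\qquad\mathcal E_{t+1}\le\sum_m\frac{\|G_t(m)B_m\|_F^2}{\pi_m}.$$

By (19), $I-B_m^2\ge(2-\eta)(I-B_m)$. Therefore

$$\mathcal E_t-\mathcal E_{t+1}\ge(2-\eta)\sum_m\frac{\mathrm{Tr}[G_t(m)(I-B_m)G_t(m)^*]}{\pi_m}.$$

By (15), the term of index $t$ in $V_{k_0}$ equals $\chi/\Gamma$ times the sum on the right. Summing over $t$,

$$V_{k_0}\le\frac{\chi M}{(2-\eta)\Gamma\Pi}\le(1+6\eta)^2\frac M{4\tau\Gamma}.\tag{20}$$

### C. Variance at the Other Nodes

Let $\theta$ be the first $t$ with $X_t=k_0$. Define $H'_t(k,l)$ as $H_t(k,l)$ with the expectation restricted to $\theta>t$, and let $V_k'$ be the corresponding sum (10). The Markov property gives

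$$H_t(k,l)=H'_t(k,l)+\sum_{s\le t}\mathbb E_k[Z_s;\,\theta=s]\,H_{t-s}(k_0,l).$$

The norms of the matrices $\mathbb E_k[Z_s;\theta=s]$ add up to at most one. The triangle inequality thus implies

$$\sqrt{V_k}\le\sqrt{V_k'}+\sqrt{V_{k_0}}.\tag{21}$$

Let $j$ be the first node of $Q$ visited by the walker, and put $y_t(m)=\mathbb P_k(Y_t=m,\theta>t)/\pi_m$. Lemma 2 gives

$$\sum_ty_t(m)\le2L,\qquad\sup_ty_t(m)\le2/W_{c(j,\hat m)}.$$

For $l\in D_m$, we have $\|H_t'(k,l)\|\le\chi y_t(m)/(\Gamma\sigma_l^2)$. Using (13), and then (17) and (18),

$$\begin{aligned}V_k'&\le\frac{\kappa M\chi^2}{\Gamma^2}\sum_m\Gamma_m\sum_ty_t(m)^2\le\frac{4\kappa M\chi^2L}{\Gamma^2}\sum_m\frac{\Gamma_m}{W_{c(j,\hat m)}}\\&\le\frac{4\kappa M\chi^2L^2}{n\Gamma}\le\eta^2\frac M{4\tau\Gamma}.\end{aligned}$$

The factor $1/n$ in the last line is the gain produced by the delays. Combining this bound with (20) and (21),

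$$V_k\le(1+7\eta)^2\frac M{4\tau\Gamma}\le(1+17\eta)\frac M{4\tau\Gamma}.\tag{22}$$

### D. Mean-Square Stability

It remains to control the last line of (12). The data of each node $l$ are used with nonzero gain by at most one node $m$. The bracket in (12) therefore reduces to $H_t(k,l)\boldsymbol U_{l,i-t}\tilde{\boldsymbol\phi}_{m,i-t-1}$.

Let $\delta_i=\max_j\mathrm E\|\tilde{\boldsymbol w}_{j,i}\|^2$. By convexity, $\mathrm E\|\tilde{\boldsymbol\phi}_{m,i}\|^2\le\delta_i$. Orthogonality and (2) give

$$\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2\le\|F_{i+1}(k)w^o\|^2+V_k+\sum_{t=0}^i\beta_{k,t}\,\delta_{i-t-1},\tag{23}$$

where $\beta_{k,t}=\beta\sum_l\lambda_l^2\|H_t(k,l)\|^2$.

Only nodes $l\in Q^+$ contribute to this sum, and they satisfy $\gamma_l\le\Gamma$. Moreover, $\lambda_l^2\|H\|^2\le\gamma_l\sigma_l^2\mathrm{Tr}(HR_lH^*)$ for every $H$. Hence

$$\sum_t\beta_{k,t}\le\beta\Gamma V_k\le\frac{\beta M}{2\tau}\le\frac\eta2.$$

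Induction in (23) shows that $\delta_i$ is bounded. Also $F_t(k)\to0$, because $\tau_k<\infty$. Taking upper limits in (23),

$$\max_k\mathrm{MSD}_k\le\frac{\max_kV_k}{1-\eta/2}.\tag{24}$$

Together with (22), this proves Theorem 2. □

### E. Selection of the Clusters

The maximization in (7) need not be solved exactly.

*Lemma 3:* There is an absolute constant $c_3$ with the following property. Given $k$, an integer $n'\ge1$ and $0<\eta\le1/20$, one can find in polynomial time a connected set $Q_k\ni k$ such that

$$|Q_k|\le c_3n'\ln(1/\eta),\qquad\gamma(Q_k^+)\ge(1-\eta)\Phi_k(n').$$

*Proof:* See Appendix II. □

Take $\eta=\epsilon/50$, $n'=\lfloor c_2\tau/\ln^4\tau\rfloor$ and $n=\lceil c_3n'\ln(1/\eta)\rceil$. If $c_2$ is small enough and $\tau_0$ is large enough, then $n'\ge1$ and (17) holds. Since $(1+20\eta)/(1-\eta)\le1+\epsilon$, Theorem 2 gives the upper bound in Theorem 1. Every step of the construction takes polynomial time.

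## V. A Lower Bound for All Designs

The estimate at one node can depend on many more sensors than any single walk covers. The reason why this does not help is that the nodes along each walk must be accurate too.

*Theorem 3:* Let Assumption 1 hold, $0<\epsilon\le1/2$ and $\tau\ge4/\epsilon$. There is a constant $c_1(\epsilon)$ such that every admissible design with $\max_k\tau_k\le\tau$ satisfies

$$\max_jV_j\ge\frac{(1-\epsilon)M}{4\kappa\tau\,\Phi(c_1\tau\ln\tau)}.$$

*Proof:* Let $\delta=\max_jV_j$, which we may assume finite. Put

$$K_t(j,l)=H_t(j,l)R_l,\qquad e_l(j)=\sum_{t\ge0}\|K_t(j,l)\|_F^2.$$

Since $R_l^2\le\kappa\lambda_lR_l$,

$$\sum_le_l(j)/\gamma_l\le\kappa\delta\quad\text{for all }j.\tag{25}$$

Fix a node $k$, and define

$$z=\frac{4\tau-1}{4\tau+1},\qquad T=\lceil2\tau\ln(16/\epsilon)\rceil,\qquad h_l=\sum_{t=0}^Tz^t\|K_t(k,l)\|_F.$$

Because $z\le e^{-1/(2\tau)}$, we have $z^T\le\epsilon/16$.

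*1) Fast learning forces a large total response.* Let $b_t=\mathrm{Re}\,\mathrm{Tr}F_t(k)/M$. Then $b_0=1$, $|b_t|\le1$ and $\sum_tb_t^2\le\tau$. Summation by parts and Cauchy–Schwarz give

$$\begin{aligned}\sum_{t=0}^Tz^t(b_t-b_{t+1})&=1-(1-z)\sum_{t=1}^Tz^{t-1}b_t-z^Tb_{T+1}\\&\ge1-\sqrt{\tau\frac{1-z}{1+z}}-z^T=\frac12-z^T.\end{aligned}$$

In view of (11),

$$\sum_lh_l\ge\sqrt M\,\big(\tfrac12-z^T\big).\tag{26}$$

*2) Accuracy at the starting node.* By Cauchy–Schwarz and (25),

$$\sum_l\frac{h_l^2}{\gamma_l}\le\frac{\kappa\delta}{1-z^2}=\kappa\delta\tau\Big(1+\frac1{4\tau}\Big)^2.\tag{27}$$

*3) Accuracy along the walk.* The Markov property gives $K_{s+t}(j,l)=\mathbb E_j[Z_sK_t(X_s,l)]$. Since $\|Z_s\|\le1$, Jensen's inequality yields

$$\|K_{s+t}(j,l)\|_F^2\le\mathbb E_j\|K_t(X_s,l)\|_F^2.$$

Let $\Lambda=\sum_{t=0}^T1/(t+1)$. For every $j$ and every $0\le T'\le T$, it follows that

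$$\begin{aligned}\Big(\sum_{t=0}^{T'}\|K_t(j,l)\|_F\Big)^2&\le\Lambda\sum_{t=0}^{T'}(t+1)\|K_t(j,l)\|_F^2\\&=\Lambda\sum_{s+t\le T'}\|K_{s+t}(j,l)\|_F^2\le\Lambda\,\mathbb E_j\sum_{s=0}^{T'}e_l(X_s).\end{aligned}\tag{28}$$

Let $\theta_l$ be the first time at which $X_t$ is within $r$ hops of $l$, and let $p_l=\mathbb P_k(\theta_l\le T)$. The matrix $K_0(j,l)$ vanishes unless $j$ is within $r$ hops of $l$. Therefore

$$K_t(k,l)=\mathbb E_k[Z_{\theta_l}K_{t-\theta_l}(X_{\theta_l},l);\ \theta_l\le t],$$

and consequently

$$h_l\le\mathbb E_k\Big[\sum_{t=0}^{T-\theta_l}\|K_t(X_{\theta_l},l)\|_F;\ \theta_l\le T\Big].$$

Apply Cauchy–Schwarz, then (28), and then the Markov property at $\theta_l$. This gives

$$h_l^2\le p_l\Lambda\,\mathbb E_k\sum_{s=0}^Te_l(X_s).$$

Nodes with $p_l=0$ have $h_l=0$ and are omitted from now on. Using (25) at every position of the walker,

$$\sum_l\frac{h_l^2}{\gamma_lp_l}\le\kappa\delta\Lambda(T+1).\tag{29}$$

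*4) Coverage.* Run $J=\lceil4\Lambda(T+1)/(\epsilon\tau)\rceil$ independent walks from $k$, each up to $X_T$. The nodes that they visit form a connected set $Q\ni k$ with $|Q|\le1+2JT$. Node $l$ belongs to $Q^+$ with probability at least $q_l=1-(1-p_l)^J$. Hence

$$\sum_l\gamma_lq_l\le\Phi_k(1+2JT).\tag{30}$$

The inequality $(1-p)^J\le1/(1+Jp)$ gives $1/q_l\le1+1/(Jp_l)$. From (27) and (29),

$$\sum_l\frac{h_l^2}{\gamma_lq_l}\le\kappa\delta\tau(1+\epsilon/2).$$

A final application of Cauchy–Schwarz, to (26), gives

$$\frac M4\Big(1-\frac\epsilon4\Big)\le\kappa\delta\tau\Big(1+\frac\epsilon2\Big)\sum_l\gamma_lq_l.$$

Thus, for every starting node $k$,

$$\delta\ge\frac{(1-\epsilon)M}{4\kappa\tau\sum_l\gamma_lq_l}.\tag{31}$$

We have $1+2JT\le c_1(\epsilon)\tau\ln\tau$. The theorem follows from (30) by choosing $k$ to minimize $\Phi_k(c_1\tau\ln\tau)$. □

By Lemma 1, this completes the proof of Theorem 1.

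## VI. Consequences

In this section, $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $\epsilon,\kappa,\beta$ and $M$. Assumption 1 remains in force.

### A. When Diffusion Matches a Fusion Center

Let $n_\epsilon$ be the least integer $n$ with $\Phi(n)\ge(1-\epsilon)\gamma(\mathcal V)$. This is a rooted, partial version of the connected domination number. It is at most $N$. It is also at most $|Q|+2$ for every connected $Q$ with $Q^+=\mathcal V$.

*Corollary 1:* Let the regressors be white, $0<\epsilon<1/2$ and $\tau\ge\tau_0$.

(a) If $\tau\ge Cn_\epsilon\ln^4(2n_\epsilon)$, then $\mathrm{MSD}^\star(\tau)\le\frac{1+\epsilon}{1-\epsilon}\mathrm{MSD}^{\rm cen}(\tau)$.

(b) If $\mathrm{MSD}^\star(\tau)\le(1+\epsilon)\mathrm{MSD}^{\rm cen}(\tau)$, then $\tau\ln\tau\ge c\,n_{2\epsilon}$.

*Proof:* In (a), a sufficiently large $C$ ensures $c_2\tau/\ln^4\tau\ge n_\epsilon$. In (b), the lower bound in (8) forces $\Phi(c_1\tau\ln\tau)\ge(1-2\epsilon)\gamma(\mathcal V)$. □

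Theorem 1 also identifies the value of measurement sharing, to the accuracy of (8). Sharing increases the coverage radius from one hop to two.

### B. Sparse Networks

*Corollary 2:* Suppose that $\gamma_l=\gamma$ and $|\mathcal N_l|\le n_{\max}$ for all $l$, and let $\tau\ge\tau_0$. Then

$$\frac{cM}\gamma\Big(\frac1{N\tau}+\frac1{n_{\max}^2\tau^2\ln\tau}\Big)\le\mathrm{MSD}^\star(\tau)\le\frac{CM}\gamma\Big(\frac1{N\tau}+\frac{\ln^4\tau}{\tau^2}\Big).\tag{32}$$

*Proof:* Insert $\gamma\min(\lfloor n\rfloor,N)\le\Phi(n)\le\gamma\min(n_{\max}^2n,N)$ into (8). □

The same bounds therefore hold for lines, grids, binary trees and bounded-degree expanders. In each case, centralized performance begins at $\tau\approx N$, up to logarithmic factors.

The upper bound applies equally to the network-average MSD used in [1]. The next result shows that the threshold is the same for that criterion.

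*Proposition 1:* Suppose that $R_l=\lambda I$, $\gamma_l=\gamma$ and $|\mathcal N_l|\le n_{\max}$ for all $l$. Every admissible design with $\max_k\tau_k\le\tau$ satisfies

$$\frac1N\sum_k\mathrm{MSD}_k\ge\frac1{17n_{\max}^2}\sqrt{\frac N\tau}\ \mathrm{MSD}^{\rm cen}(\tau).$$

*Proof:* Here $K_t(j,l)=g_t(j,l)I$ with real scalars $g_t$ and $g_0\ge0$. Also $V_j=(M/\gamma)\sum_{t,l}g_t(j,l)^2$. Let

$$U=\Big\{j:\sum_lg_0(j,l)\ge\frac1{12\tau}\Big\}.$$

At most $n_{\max}^2$ terms of this sum are nonzero. Hence every $j\in U$ has $V_j\ge M/(144\gamma n_{\max}^2\tau^2)$.

For $l\notin U^+$, only positions $X_t\notin U$ contribute to $K_t(k,l)=\mathbb E_k[Z_tK_0(X_t,l)]$. Therefore

$$\sum_tz^t\sum_{l\notin U^+}|g_t(k,l)|\le\frac1{12\tau(1-z)}\le\frac14.$$

The derivation of (26) holds for every $\tau\ge1$ and every $T$. Letting $T\to\infty$ gives $\sum_tz^t\sum_{l\in U^+}|g_t(k,l)|\ge1/4$. In particular, $U$ is nonempty.

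Since $|U^+|\le n_{\max}^2|U|$ and $1/(1-z^2)\le2\tau$, Cauchy–Schwarz gives $V_k\ge M/(32\gamma n_{\max}^2\tau|U|)$ for every $k$. The average MSD is thus at least

$$\frac M{\gamma n_{\max}^2}\max\Big\{\frac1{32\tau|U|},\frac{|U|}{144N\tau^2}\Big\}\ge\frac M{68\gamma n_{\max}^2\tau^{3/2}\sqrt N}.$$

Comparison with (9) gives the claim. □

### C. Comparison with ATC and CTA

In [1], the general form (3) serves to analyze ATC and CTA together. Once optimized, it can be much better than either.

*Proposition 2:* Let $\gamma_l=\gamma$ for all $l$, and let $\tau\ge8$. Consider an admissible ATC or CTA design with $\max_k\tau_k\le\tau$. Suppose that the network is a line, or that it is a ring and the combination matrix is symmetric. Then

$$\max_k\mathrm{MSD}_k\ge\frac{cM}{\gamma\,\tau^{3/2}\sqrt{\ln\tau}}.$$

*Proof:* The chain $X_t$ moves at most one hop per step. In either case it is reversible on a closed irreducible class. Let $\varpi$ be its stationary law on that class. The Carne–Varopoulos bound [17] for reversible chains states that, for $t\ge1$,

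$$\mathbb P_k(X_t=j)\le2\sqrt{\varpi_j/\varpi_k}\ e^{-\mathrm{dist}(k,j)^2/(2t)}.$$

Choose $k$ to maximize $\varpi_k$, and take $\epsilon=1/2$ in Section V. For a node $l$ at distance $d>2$ from $k$, a union bound gives

$$q_l\le\min\{1,\ 10JT\,e^{-(d-2)^2/(2T)}\}.$$

There are at most two nodes at each distance, while $T=O(\tau)$ and $J=O(\ln\tau)$. Hence $\sum_lq_l\le C\sqrt{\tau\ln\tau}$, and (31) applies. □

On a line, ATC and CTA therefore need $\tau$ of order at least $N^2/\ln N$ before every node has centralized accuracy. This holds for all weights and step-sizes. With both combination steps, order $N\ln^4N$ suffices.

### D. Tracking

Suppose that $\boldsymbol w_i^o=\boldsymbol w_{i-1}^o+\boldsymbol q_i$, starting from a fixed vector. The increments are i.i.d., independent of the regressors and noise, and have zero mean and covariance $\sigma_q^2I>0$. The data at time $i$ obey (1) with $\boldsymbol w_{i-1}^o$, and the error is $\boldsymbol w_i^o-\boldsymbol w_{k,i}$.

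Let $\mathrm{MSD}^\star_{\rm tr}$ be the infimum of the worst-node MSD over all admissible designs. No constraint on the learning time is needed here, and the two bounds match in ratio on every network.

*Corollary 3:* Let

$$\Psi=\min_{n=1,2,\dots}\Big[n\sigma_q^2+\frac1{n\Phi(n)}\Big],\qquad\ell=1+\ln(\Psi/\sigma_q^2).$$

Then $cM\Psi/\ell\le\mathrm{MSD}^\star_{\rm tr}\le CM\Psi\ell^4$.

*Proof:* Expansion (12) acquires the term $\sum_{t\le i}F_t(k)\boldsymbol q_{i-t}$, which is orthogonal to the others. Its variance increases to $M\sigma_q^2\tau_k$. Thus the inequality in Lemma 1 and the bound (24) remain valid with $V_k+M\sigma_q^2\tau_k$ in place of $V_k$.

For the upper bound, a minimizing $n$ satisfies $n\le\Psi/\sigma_q^2$. Use the design of Theorem 1 with $\epsilon=1/2$ and $\tau=Cn\ln^4(2n)$.

For the lower bound, consider a design with worst-node MSD $\delta$. We may assume $\delta\le M\Psi$. Put $\tau=8\delta/(M\sigma_q^2)$, so that $8\le8\max_k\tau_k\le\tau\le8\Psi/\sigma_q^2$. Apply Theorem 3 with $\epsilon=1/2$, and let $n=\lceil c_1\tau\ln\tau\rceil$. We obtain $1/(n\Phi(n))\le C\delta/M$ and $n\sigma_q^2\le C\ell\delta/M$. Hence $\Psi\le C\ell\delta/M$. □

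## VII. Conclusion

Under the independence model, we characterized the optimal trade-off between speed and worst-node accuracy for the general diffusion LMS filter on every connected network. The trade-off is governed by the SNR that one connected set can cover. The size of that set equals the learning time up to logarithmic factors, and the leading constant is sharp for white regressors. A design with this guarantee can be computed in polynomial time, although the underlying problem is not convex.

We have not determined the best powers of the logarithms, or the full trade-off for the network-average MSD. The constants in (17) are large. The design requires knowledge of the topology and the SNRs, and we make no claim about its robustness to link failures. Finally, the lower bound concerns the estimates $\boldsymbol w_{k,i}$ of (3) with fixed non-negative weights. It does not cover other outputs, or schemes that keep additional relay variables, such as [13].

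## Appendix I: Proof of Lemma 2

We use two facts about finite irreducible chains with invariant measure $\pi$ [18, Ch. 2]. Neither requires reversibility.

- An excursion from $b$ visits $a$ on average $\pi(a)/\pi(b)$ times.
- For $a\ne b$, let $\pi(a)\rho(a,b)$ be the expected number of visits to $a$ before reaching $b$, starting from $a$. Then the mean commute time between $a$ and $b$ equals $\rho(a,b)\sum_{a'}\pi(a')$.

By the second fact, $\rho$ is symmetric and satisfies the triangle inequality.

*Part (a).* Suppose that an arc out of $a$ carries a flow of at least one and can be traversed at most once before the walker reaches $b$. Its expected number of traversals is at least $\rho(a,b)$, so $\rho(a,b)\le1$. This applies to the endpoints of a bridge, and to the two states of a cycle of length two.

Now let $a$ be a $\mathsf y$-state on a longer cycle, and let $b$ be another state of that cycle. The cycle arc leaving $a$ has no reverse arc. Moreover, the cycles are joined by bridges in a tree pattern, and each helper state has only one neighbor. After traversing this arc, the walker must therefore visit every other state of the cycle before returning to $a$. Thus $\rho(a,b)=\rho(b,a)\le1$.

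From any state $a$ of $Q$, go to the $\mathsf y$-state at the top of its cycle, cross the bridge, and repeat. On the root cycle, finish by going from $\mathsf y_{k_0}$ to $\mathsf o$. The triangle inequality gives

$$\rho(a,\mathsf o)\le2(1+\log_2n)\le2L.$$

Starting elsewhere cannot increase the expected number of visits to $a$. This proves (a) for the states of $Q$. A helper state $\mathsf y_m$ is entered only from $\mathsf x_{\hat m}$, with probability $\pi_m/\pi(\mathsf x_{\hat m})$, so the bound extends to it.

*Part (b).* Let $c=c(j,\hat m)$ and $\mathcal C=\{\mathsf x_c,\mathsf y_c\}$. If $m=c$, the claim follows from $\pi_m\ge W_c$.

Otherwise, every trajectory from the starting state to $\mathsf y_m$ meets $\mathcal C$, because $c$ lies on the tree path from $j$ to $\hat m$. Decompose according to the last visit to $\mathcal C$, and bound by one the probability of being at a given state of $\mathcal C$ at that time. The desired probability is then at most

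$$\sum_{a\in\mathcal C}\mathbb E\big[\text{visits to }\mathsf y_m\text{ before returning to }\mathcal C\ \big|\ \text{start at }a\big]\le\sum_{a\in\mathcal C}\frac{\pi_m}{\pi(a)}\le\frac{2\pi_m}{W_c}.\quad\square$$

## Appendix II: Proof of Lemma 3

We use the orienteering theorem of Blum et al. [16]. Given a graph, non-negative node rewards, a starting node and a length budget, their polynomial-time algorithm returns a walk within the budget. The walk collects at least $1/\varrho$ of the best possible reward, where $\varrho$ is an absolute constant. We reduce coverage to rewards with the greedy assignment idea of Khuller, Purohit and Sarpatwar [15].

Say that a node covers all nodes within $r$ hops of it. Order the nodes greedily by the amount of SNR that they newly cover, and let this amount be their reward. The reward of any set $Q$ is then at most $\gamma(Q^+)$.

Let $Q_*$ attain $\Phi_k(n')$, and put $n_*=|Q_*|$ and $\Gamma_*=\gamma(Q_*^+)$. Among the nodes within $2r$ hops of $Q_*$, let $Q'$ consist of the first $n_*$ in the greedy order. We claim that $Q'$ has reward at least $\Gamma_*/2$.

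Consider the moment just after the last member of $Q'$ is chosen. Up to then, only members of $Q'$ can have covered nodes of $Q_*^+$. If at least half of $\Gamma_*$ is covered, the claim follows. Otherwise, at each of these $n_*$ choices, some node of $Q_*$ offered a reward of at least $\Gamma_*/(2n_*)$. The greedy choice earned at least as much, and the claim follows again.

A tour of $Q_*$ from $k$, with detours to the members of $Q'$, has length at most $2n_*+4rn_*\le10n'$. The algorithm of [16] therefore returns a connected set that contains $k$, has at most $11n'$ nodes, and covers an SNR of at least $\Gamma_*/(2\varrho)$.

Set the SNRs of the covered nodes to zero and repeat, keeping the same $Q_*$ in the analysis. Each round multiplies any remaining deficit from $\Phi_k(n')$ by at most $1-1/(2\varrho)$. After $\lceil2\varrho\ln(1/\eta)\rceil$ rounds, the union of the returned sets has the required properties. □
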